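# A Short Completeness Proof for Peer-to-Peer Consequence Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer-to-peer inference system is a network of propositional clausal theories that communicate through shared variables. Adjiman, Chatalic, Goasdoué, Rousset and Simon (2006) stated that RCF, the recursive algorithm underlying their DeCA procedure, finds every proper prime implicate of a literal in the target language, provided that the peers using each variable are connected by edges labelled with it. We give a short, self-contained proof, based on one induction over a shrinking set of clauses. The statement needs three conventions: clause deletions are confined to their branch, a branch does not expand a literal twice at the same peer, and an unshared query variable is treated as shared with the user. The first two are implicit in the original analysis. The third is a correction: without it, the theorem fails on a system of two peers and three clauses.

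## 1. Introduction

When knowledge is spread over a network, a query may have consequences that no participant can derive alone. Adjiman et al. (2006) proposed to find them by splitting and recombining clauses. A peer derives the local consequences of a literal, sends their shared literals to its neighbours, and forms disjunctions of the answers. Their main theorem (Theorem 2 of their paper) says that the recursive form of this method, RCF, is complete under a connectivity condition on the network.

The difficulty is that RCF prunes its search. It abandons literals that are repeated or already present as unit clauses, ignores clauses that a peer can derive without the incoming literal, and deletes clauses after use. The original proof follows proper prime implicates and prime proper resolvents through a global theory that changes with the recursion. It relies on one lemma decomposing resolution derivations across peers and another decomposing the prime implicates of a disjunction.

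Our main contribution is a proof that needs neither decomposition. We fix the desired consequence once and show that, at each step, the algorithm can use a clause that *no single peer entails*. This one property protects the clause from the pruning rules. Primality is used only in the last line of the proof. We place no restriction on the clauses or on cycles in the network, and we use the original connectivity condition.

Our second contribution is to make the statement exact. As printed, it is false for some queries whose variable is not shared. We prove it for all query literals, with the user counted as an acquaintance in that case, and with two conventions on deletion and repetition that the original analysis presupposes. Our results concern RCF. We do not revisit the separate theorem that relates RCF to the message-passing code of DeCA.

Section 2 sets up the problem. Section 3 gives the algorithm and the proof. Section 4 shows that none of the three conventions can simply be dropped. Section 5 discusses earlier work, and Section 6 concludes.

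## 2. Consequence Finding in a Network of Peers

The definitions in Sections 2.1 and 2.2 are those of Adjiman et al. (2006).

### 2.1 Syntax and Semantics

A clause is a finite set of literals. We write $\vee$ for the union of clauses, $\square$ for the empty clause, and $\bar l$ for the complement of a literal $l$. Entailment is classical.

**Definition 1 (Peer-to-peer inference system)** *A P2PIS consists of a finite family $\mathcal P$ of peers and an undirected graph on $\mathcal P$. Each peer $P$ is a set of clauses over a finite vocabulary $\mathcal V_P$, in which some variables are designated as targets. Each edge joins two distinct peers and is labelled with a variable that belongs to both vocabularies and is a target of both peers or of neither. Parallel edges are allowed.*

We write $T$ for the union of the peer theories, and $\mathrm{ACQ}(l,P)$ for the set of peers joined to $P$ by an edge labelled with the variable of $l$. A variable is *shared* if it labels an edge, and $X$ is the set of shared variables. The language $\mathit{Target}(P)$ consists of the clauses, including $\square$, over the targets of $P$. The language $\mathit{Target}(\mathcal P)$ consists of the clauses over the union of all the target sets.

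**Definition 2 (Path condition)** *A P2PIS satisfies the path condition if, whenever $v\in\mathcal V_P\cap\mathcal V_{P'}$, some path from $P$ to $P'$ has all its edges labelled with $v$.*

This condition has three immediate consequences, which we use freely:

- An unshared variable belongs to only one vocabulary.
- A shared variable labels an edge at every peer whose vocabulary contains it.
- A variable has the same target status in all vocabularies that contain it.

### 2.2 The Consequence Finding Problem

**Definition 3 (Proper prime implicate)** *A clause $m$ is an implicate of a literal $q$ if $T\cup\{q\}\models m$. It is prime if every implicate of $q$ that entails $m$ is equivalent to $m$. It is proper if $T\not\models m$.*

Given a peer $P$ and a literal $q$ over $\mathcal V_P$, the task is to find the proper prime implicates of $q$ in $\mathit{Target}(\mathcal P)$.

### 2.3 Example

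Let
$$P_1=\{\neg q\vee a,\ \neg q\vee\neg b\},\qquad P_2=\{\neg a\vee b\vee t\},$$
where $a$ and $b$ are shared and $t$ is the only target. Then $t$ is a proper prime implicate of $q$, and the peers can find it as follows. From $q$, peer $P_1$ derives $a$. From $a$, peer $P_2$ derives $b\vee t$, keeps $t$, and passes on $b$. From $b$, peer $P_1$ derives $\neg q$, which contradicts the start of the branch. The case $b$ is thus refuted, and $t$ remains.

## 3. The Recursive Algorithm and Its Completeness

We use the following notation.

- A clause is *derivable* from a set if it belongs to the set or is obtained from it by resolution steps. $\mathit{Resolvent}(q,P)$ is the set of clauses derivable from $P\cup\{q\}$ but not from $P$.
- For a clause $c$ at a peer $P$, $S(c)$ consists of the literals whose variables label an edge at $P$, and $L(c)=c\setminus S(c)$.
- A *history* is a list of triples $(l,P,c)$. Its *literals* are the first components of these triples.
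- $A\otimes B=\{a\vee b : a\in A,\ b\in B\}$ for sets of clauses $A$ and $B$.

### 3.1 The Algorithm

We keep the line numbers of Adjiman et al. (2006). The network does not change during a run.

**Algorithm 1:** $RCF(q,P)$ returns $RCFH(q,\{P\},\emptyset)$.

```
RCFH(q, SP, hist)
 (1) if q ∈ P for some P ∈ SP, or (q,P,_) ∈ hist for all P ∈ SP, return ∅
 (2) if the complement of q is a literal of hist, return {□}
 (3) for each P ∈ SP: LOCAL(P) ← {q} ∪ Resolvent(q,P)
 (4) if □ belongs to some LOCAL(P), return {□}
 (5) for each P ∈ SP: LOCAL(P) ← {c ∈ LOCAL(P) : L(c) ∈ Target(P)}
 (6) if S(c) = □ for all c in all LOCAL(P), return the union of the LOCAL(P)
 (7) else
 (8)    RESULT ← union over P ∈ SP of {c ∈ LOCAL(P) : S(c) ∈ Target(P)}
 (9)    for each P ∈ SP and c ∈ LOCAL(P) with S(c) ≠ □
(10)       delete ¬q ∨ c from P, if present
(11)       for each l ∈ S(c)
(12)          ANSWER(l) ← RCFH(l, ACQ(l,P), [(q,P,c) | hist])
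(13)       DISJCOMB ← (⊗ over l ∈ S(c) of ANSWER(l)) ⊗ {L(c)}
(14)       RESULT ← RESULT ∪ DISJCOMB
(15)    return RESULT
```

The algorithm is run under three conventions.

- **(C1)** A deletion at Line (10) lasts only for the current iteration of Line (9).
- **(C2)** Line (9) skips any peer $P$ with $(q,P,\_)\in hist$.
- **(C3)** If the variable of the initial query is not shared, the user is added as a peer with no clauses. Its vocabulary is this single variable, which it shares with the queried peer, with the same target status.

Convention (C1) agrees with the original completeness proof, which removes only the clauses recorded in the current history. Convention (C2) is enforced by DeCA and assumed in the original termination proof. Convention (C3) is our correction. It preserves $T$, the target language and the path condition, and it does nothing when the query variable is already shared.

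**Theorem 1** *Under (C1)–(C3), $RCF(q,P)$ terminates and returns only implicates of $q$.*

**Proof:** By (C2), no pair of a literal and a peer occurs twice in a history, so the recursion is finite. We show by induction on the recursion that a call on $q$, with set of history literals $H$, returns only consequences of $T\cup H\cup\{q\}$. This is clear for Lines (2), (4), (6) and (8). For Line (13), a model of $T\cup H\cup\{q\}$ satisfies $c$. It therefore satisfies either $L(c)$ or some $l\in S(c)$, and in the latter case it satisfies every member of $\mathrm{ANSWER}(l)$ by induction. ∎

### 3.2 Completeness

The proof rests on one definition. It refers to the peer theories before any deletion.

**Definition 4 (Known clause, witness)** *A clause is known if some single peer entails it. For a clause $g$, let*
$$K(g)=\{c : c\text{ is a clause over }X\text{ and }c\vee g\text{ is known}\}.$$
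*For a literal $q$ over $X$, a witness for $(q,g)$ is a satisfiable set $\Phi$ of inclusion-minimal members of $K(g)$ such that $\Phi\models\bar q$.*

A known clause need not lie in the vocabulary of the peer that entails it. In particular, tautologies are known, and so are supersets of known clauses.

**Theorem 2** *Consider a P2PIS satisfying the path condition, a peer $P$, and any literal $q_0$ over $\mathcal V_P$. Under (C1)–(C3), $RCF(q_0,P)$ returns every proper prime implicate of $q_0$ that belongs to $\mathit{Target}(\mathcal P)$.*

**Proof:** We use Lemmas 1–3 below, which do not involve the algorithm. Fix such an implicate $m$. By (C3), in every call $RCFH(q,SP,hist)$ of the run, $q$ and the literals of $hist$ are over $X$. Moreover, $SP$ is a nonempty set of peers whose vocabularies contain the variable of $q$.

For such a call, let $H$ be the set of literals of $hist$, and define its *goal* as
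$$g=m\vee\{\bar h : h\in H\}.$$
The call is *fresh* if $q\notin H$ and $q$ is not a unit clause of any peer.

> **Claim.** A fresh call returns a subclause of $m$ if $q\in g$ or if $(q,g)$ has a witness.

A fresh call passes Line (1). If $\bar q\in H$, Line (2) returns $\square$. Otherwise, if $q\in m$, either Line (4) returns $\square$ or Line (8) puts $q$ in the result. This settles the case $q\in g$.

Now let $q\notin g$, and argue by induction on the number of clauses in the witness. Take the clause $c$ given by Lemma 2 and put $e=c\vee g$. Then
$$e\text{ is not known},\qquad q\notin e,\qquad R\cup\{q\}\models e\ \text{ for some peer }R. \tag{$*$}$$

- *The literal $q$ reaches $R$.* Since $e\vee\bar q$ is known and $e$ is not, $\bar q\notin e$. So the variable of $q$ does not occur in $e$, and by $(*)$ it must occur in $R$. Choose a simple path $R_0,\dots,R_k=R$ labelled with this variable, with $R_0\in SP$.

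  Let $\gamma_0$ be the given call, and let $\gamma_{i+1}$ be the call that $\gamma_i$ makes for the peer $R_i$ and the unit clause $q$. The peer set of $\gamma_i$ contains $R_i$, and its history extends $hist$ only by the triples $(q,R_j,q)$ with $j<i$. Hence $\gamma_i$ passes Lines (1) and (2), and (C2) does not skip $R_i$. For $i<k$, it either returns $\square$ at Line (4), or makes the call $\gamma_{i+1}$ and returns all its answers unchanged. It therefore suffices to treat $\gamma_k$, and we may assume that it passes Line (4).

- *The peer $R$ derives a subclause of $e$.* Let $R'$ be what remains of $R$ when $\gamma_k$ starts. By (C1), each deleted clause contains the literal propagated next on the current branch, which lies in $H\cup\{q\}$. An interpretation that satisfies $q$ and falsifies $e$ satisfies $H\cup\{q\}$, and hence every deleted clause. So $(*)$ gives $R'\cup\{q\}\models e$.

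  As $e$ is not known, it is not a tautology, and Lemma 3 gives a clause $d\subseteq e$ derivable from $R'\cup\{q\}$. For the same reason, $d$ is not derivable from $R'$. Thus Line (3) produces $d$. All literals of $e\setminus m$ are over $X$, so $L(d)\subseteq m$ and Line (5) keeps $d$.

- *The shared literals of $d$ are answered.* If $S(d)=\square$, then $d\subseteq m$ is output through Line (6) or (8). Otherwise, each $l\in S(d)$ gives a call with history literals $H\cup\{q\}$ and goal $g\vee\bar q$.

  This call is fresh by $(*)$. Indeed, $l\ne q$, and $e$ would be known if $l$ were in $H$ or were a unit clause of a peer. Also, either $l\in g$, or $l\in c$ and Lemma 2 gives a smaller witness for $(l,g\vee\bar q)$. So each of these calls returns a subclause of $m$, and Line (13) joins these subclauses with $L(d)\subseteq m$.

This proves the claim. The initial call has goal $m$, and it is fresh, since $q_0\in T$ would give $T\models m$. By Lemma 1 and the claim, it returns a clause $r\subseteq m$. By Theorem 1, $r$ is an implicate of $q_0$. Since $m$ is prime and not a tautology, $r=m$. ∎

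**Lemma 1** *Assume the path condition. If $q$ is over $X$, $T\not\models m$ and $T\cup\{q\}\models m$, then $(q,m)$ has a witness.*

**Proof:** Let $\Phi$ consist of all minimal members of $K(m)$. A model of $T$ that falsifies $m$ satisfies $\Phi$.

Suppose that some assignment to $X$ satisfies $\Phi\cup\{q\}$, and let $c$ consist of all literals over $X$ that it falsifies. Then $c$ includes no member of $\Phi$, so $c\notin K(m)$. Each peer therefore has a model falsifying $c\vee m$. These models agree on $X$ and on the variables of $m$, and every other variable belongs to only one vocabulary. They thus combine into a model of $T\cup\{q\}$ that falsifies $m$, a contradiction. ∎

**Lemma 2** *Let $\Phi$ be a witness for $(q,g)$ and let $g'=g\vee\bar q$. There is a clause $c\in K(g')\setminus K(g)$, with $q\notin c$, such that for every $l\in c$ the pair $(l,g')$ has a witness with fewer clauses than $\Phi$.*

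**Proof:** For each $a\in\Phi$ with $q\notin a$, the clause $a\setminus\{\bar q\}$ lies in $K(g')$. Choose a minimal member of $K(g')$ included in it. The chosen clauses do not mention the variable of $q$. They are jointly unsatisfiable, since a model of them with $q$ set to true would satisfy $\Phi\cup\{q\}$.

Let $\Psi$ be a minimal unsatisfiable set of chosen clauses. As $\Phi$ is satisfiable, there is some $c\in\Psi\setminus\Phi$. This clause is a proper subset of a minimal member of $K(g)$, so $c\notin K(g)$. The set $\Psi\setminus\{c\}$ has fewer clauses than $\Phi$, it is satisfiable, and all its models falsify $c$. It is therefore a witness for $(l,g')$ for every $l\in c$. ∎

The last lemma is the classical completeness of resolution for consequence finding (Lee, 1967), which the original proof also uses. We include the usual argument.

**Lemma 3** *If a finite set of clauses $F$ entails a non-tautological clause $e$, then some subclause of $e$ is derivable from $F$.*

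**Proof:** We use induction on the number of variables of $F$ absent from $e$. If there are none, an interpretation falsifying $e$ falsifies a clause of $F$, and that clause is included in $e$. Otherwise, take such a variable $v$ and derive subclauses of $e\vee v$ and of $e\vee\neg v$. Either one of them or their resolvent on $v$ is included in $e$. ∎

The proof of Theorem 2 never needs a deletion to occur, so it also applies when Line (10) is omitted. It never uses an iteration that (C2) skips, so it also applies without (C2) to every run that halts.

## 4. Why the Conventions Are Needed

All three systems below satisfy the path condition. In each case we drop one convention and keep the other two.

### 4.1 An Unshared Query Variable

**Proposition 1** *Without (C3), RCF can miss a proper prime implicate in the target language.*

**Proof:** Run $RCF(q,P_1)$ on the example of Section 2.3. Line (5) discards $q$ and keeps $a$ and $\neg b$. Below $a$, Line (3) can produce only the clauses $a$, $b$, $b\vee t$ and $\neg q$. Below $\neg b$, it can produce only $\neg b$, $\neg a$, $\neg a\vee t$ and $\neg q$.

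Line (5) always discards $\neg q$, whose variable is neither shared nor a target. So no branch propagates complementary literals, and Lines (2) and (4) never apply. Every remaining clause contains a shared variable that is not a target, so Lines (6) and (8) output nothing. The result is $\emptyset$, and $t$ is missed. ∎

This example does not depend on (C1) or (C2), so it refutes the theorem as printed. The original induction treats history literals as unit clauses of the theory. The algorithm can exploit them only at Line (2), which an unshared literal such as $\neg q$ never reaches.

### 4.2 Repetition and Deletion

**Proposition 2** *Without (C2), RCF can fail to terminate. If, contrary to (C1), deletions persist into later iterations, RCF can be incomplete for some order of the loop.*

**Proof:** For the first statement, take three peers $A,B,C$ with no clauses, forming a triangle labelled with $q$, and submit $q$ to $A$. One branch forwards $q$ through $A,B,A,B,\dots$. Every recursive call on this branch has $C$ in its peer set but not in its history. So Line (1) never applies, and the branch is infinite.

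For the second statement, take
$$P_1=\{\neg q\vee a\vee t,\ \neg q\vee\neg b\vee t,\ \neg t\},\qquad P_2=\{\neg a\vee b\},$$
with $q,a,b$ shared between the two peers and $t$ the only target. Then $\square$ is a proper prime implicate of $q$. In $RCF(q,P_1)$, the outermost loop ranges over $a\vee t$, $\neg b\vee t$, $a$, $\neg b$ and $q$. Take them in this order.

The first two iterations yield only clauses containing $t$, and they delete both clauses containing $\neg q$. The remaining theory is consistent with $\{q,a\}$ and with $\{q,\neg b\}$. By the soundness argument of Theorem 1, applied to that theory, no later iteration yields $\square$. ∎

## 5. Related Work

### 5.1 Related Work on Distributed Reasoning

The setting, the algorithm, the path condition and the completeness statement are due to Adjiman et al. (2006). Theirs is the only earlier proof of the statement that we know, and our proof of Theorem 1 condenses their soundness and termination argument. Inoue, Bourgne and Okamoto (2011) give two other complete algorithms for distributed consequence finding, one partition-based and one cooperative.

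Combining models that agree on their common variables, as in Lemma 1, is the standard argument behind propositional interpolation. Interpolation also underlies the partition-based reasoning of Amir and McIlraith (2000).

### 5.2 Related Work on Completeness Proofs

Closing a branch against an ancestor goes back to model elimination (Loveland, 1968). Setting target literals aside corresponds to the skip operation of Inoue (1992).

Lemma 2 adapts a known way of proving regular connection tableaux complete: fix a literal, pass to a minimal unsatisfiable set, and select a clause that has been shortened. Hähnle, Murray and Rosenthal (2004) give a simple completeness proof for these tableaux, building on the technique of Anderson and Bledsoe (1970). What we add is to run this argument on the minimal members of $K(g)$, minimizing again at every step. A shortened clause then yields a clause $e$ that no peer entails. This lets the same argument handle unshared variables, proper resolvents, unit clauses and deletions.

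## 6. Conclusion

Under the path condition and conventions (C1)–(C3), RCF returns every proper prime implicate of a literal that lies in the target language. Combining local models gives a first witness, a minimal unsatisfiable subset gives a smaller one, and the algorithm can follow each such step. An implementation that follows RCF should treat the query variable as shared, since it may otherwise lose consequences even with two peers.
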